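# Tight Lower Bounds for *k* Directed Steiner Trees with Bandwidth Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We are given a digraph on $n$ vertices with positive integer bandwidths, $k$ sources, and a group $D$ that each source must reach by a tree. If $D$ contains every vertex, a cut condition decides feasibility and optimal trees can be found efficiently. We show how much is lost when some vertices, including sources, may lie outside $D$. For every fixed uniform bandwidth $c$ and every $\varepsilon>0$, the largest number of sources that can be served is NP-hard to approximate within $n^{1/c-\varepsilon}$, and this exponent is optimal. If $s$ vertices lie outside $D$ and sources may be repeated, the cut condition guarantees the $k$ trees after the bandwidths are multiplied by a factor whose worst-case value is $(1/16+o(1))s^2$.

**Key Words.** Digraph, Arborescence, Steiner tree, Group multicast, Induced matching, Inapproximability.

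## 1. Introduction.

Let $G=(V,A)$ be a digraph on $n$ vertices in which each arc $a$ has a positive integer bandwidth $b(a)$. Fix a nonempty *group* $D\subseteq V$. Its vertices are *members*, and all other vertices are *outsiders*. A *Steiner tree* rooted at $r$ is a tree directed away from $r$ that contains $D$. Sources $r_1,\ldots,r_k\in V$, not necessarily distinct, can be *served* if they have Steiner trees, one rooted at each, that together cover every arc $a$ at most $b(a)$ times.

Let $\kappa(S)$ be the number of sources in $S\subseteq V$, and let $\Delta^-(S)$ be the set of arcs entering $S$. Serving all the sources requires the *cut condition*

$$b(\Delta^-(S))\ge\kappa(V\backslash S)\qquad\text{for all } S\subseteq V \text{ with } S\cap D\ne\emptyset. \tag{1}$$

For $D=V$, condition (1) is sufficient by Edmonds' theorem [12], and Cai, Deng and Wang [6] gave an algorithm for finding trees of minimum total weight. Their algorithm also finds the largest number of sources that can be served. Indeed, add a root $r$ and arcs $rr_i$ of bandwidth and weight 1, and give the old arcs weight 0. Then some $h$ sources can be served exactly when there are $h$ $r$-arborescences of total weight $h$ within the bandwidths.

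The paper [6] closes with the problem for a general group, which is NP-hard [17]. We ask how far its results extend to that problem if we may either reject sources or enlarge bandwidths.

*Rejecting sources.* Suppose every bandwidth equals a constant $c$. The best lower bound that we can derive from earlier work is $n^{1/(c+1)-\varepsilon}$. It comes from the packing programs of Chekuri and Khanna [8], using one member for each constraint. For $c=1$ it also comes from disjoint paths [13]. For paths with congestion $c$, the lower bound in [11] is $n^{\Omega(1/c)}$, and for arc-disjoint trees with a common root, the lower bound in [10] is $|A|^{1/3-\varepsilon}$.

We raise the bound to the optimal $n^{1/c-\varepsilon}$, using acyclic digraphs whose sources are outsiders. For $c=1$ this is $n^{1-\varepsilon}$, whereas disjoint paths in acyclic digraphs can be approximated within $O(\sqrt n)$ [9].

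*Enlarging bandwidths.* Let $\alpha(s)$ be the least number such that every instance with at most $s$ outsiders satisfying (1) can be served with bandwidths $\alpha(s)b$. Thus $\alpha(0)=1$. The combination networks of network coding [18], which correspond to Balas' extremal covering problems [3], give a lower bound of about $s/4$. For gaps measured in terms of $n$, see [16]. We prove that

$$\frac{s^2+4s}{16}\le\alpha(s)\le\frac{s^2}{16}+O(s^{9/5})\qquad(s\ge2).$$

Section 2 describes two constructions, and Section 3 derives the lower bounds from them. Section 4 proves the upper bound on $\alpha(s)$. Section 5 contains the approximation algorithm that matches the first lower bound, and some open questions.

## 2. Constructions.

For a function $f$ and a subset $T$ of its domain, $f(T)$ denotes the sum of $f$ over $T$. Throughout, $c\ge1$ is a fixed integer.

By Behrend's construction [5], one can find in time polynomial in $k$ distinct positive integers $p_1,\ldots,p_k\le N=k^{1+o(1)}$ such that

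$$p_i+p_j=2p_l\quad\text{implies}\quad i=j=l. \tag{2}$$

Write the indices $1,\ldots,k$ as binary strings of equal length $O(\log k)$. A *frame* consists of $c$ bit positions, repetitions allowed, and a sequence of $c+1$ distinct patterns in $\{0,1\}^c$. It determines disjoint sets $F_0,\ldots,F_c$, where $F_j$ consists of the indices showing the $j$th pattern in those positions. There are $O(\log^c k)$ frames.

Any $c+1$ distinct strings are distinguished by some $c$ positions, because we can add positions one at a time, each separating two strings not yet separated. Hence every set of $c+1$ indices has a frame that puts one of its elements in each $F_j$.

**Construction A.** The input is a family $\mathcal E$ of $(c+1)$-subsets of $\{1,\ldots,k\}$.

*Step 1.* For each $e\in\mathcal E$ choose a frame $\varphi(e)$ as above, and write $e=\{e_0,\ldots,e_c\}$ with $e_j\in F_j$. Put

$$u(e)=(\varphi(e);\,p_{e_1}-p_{e_0},\ldots,p_{e_c}-p_{e_0}),\qquad t(e)=(\varphi(e);\,p_{e_1}+p_{e_0},\ldots,p_{e_c}+p_{e_0}).$$

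*Step 2.* Let $V$ be the disjoint union of $k$ distinct sources $r_1,\ldots,r_k$, the set $U=\{u(e):e\in\mathcal E\}$, and the group $D=\{t(e):e\in\mathcal E\}$. Different sets $e$ may give the same vertex. Any number of extra members may be added to $D$.

*Step 3.* Include one copy of each of the following arcs:

- $u(e)t(e)$, for $e\in\mathcal E$;
- $r_iu(e)$, for $i\in e\in\mathcal E$;
- $r_it$, for each member $t$ that is not of the form $t(e)$ with $i\in e$.

Apart from the extra members, there are $k+O(N^c\log^ck)=k^{c+o(1)}$ vertices, although $|\mathcal E|$ may be of order $k^{c+1}$. The digraph is acyclic, and no path has more than two arcs.

The idea of obtaining induced matchings from (2) is due to Ruzsa and Szemerédi [19]. Such matchings were used for other directed Steiner and connectivity problems in [1] and [15].

The second construction combines a combination network [18] with side information of the kind used in index coding [4].

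**Construction B.** The input is an integer $s\ge2$.

*Step 1.* The outsiders form disjoint sets $P$ and $Q$, with $|P|=\lceil s/2\rceil$ and $|Q|=g=\lfloor s/2\rfloor$. Place $h=\lceil g/2\rceil$ sources at each vertex of $P$.

*Step 2.* The members are a vertex $t_0$ and a vertex $t(r,J)$ for each $r\in P$ and each $h$-subset $J$ of $Q$.

*Step 3.* With bandwidth $h$, include the arcs $rt_0$ for $r\in P$ and the arcs $r't(r,J)$ for $r'\in P\backslash r$. With bandwidth 1, include the arcs $t_0v$ for $v\in Q$ and the arcs $vt(r,J)$ for $v\in J$.

## 3. Proofs for the Constructions.

We begin with two lemmas on Construction A.

LEMMA 1. *If $e,e'\in\mathcal E$ intersect and $u(e)t(e')$ is an arc, then $e=e'$.*

PROOF. Some $e''\in\mathcal E$ has $u(e'')=u(e)$ and $t(e'')=t(e')$. In particular, the three sets have the same frame. Write $x_j,x'_j,x''_j$ for the numbers $p_{e_j},p_{e'_j},p_{e''_j}$. Then

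$$x''_j-x''_0=x_j-x_0,\qquad x''_j+x''_0=x'_j+x'_0\qquad(1\le j\le c). \tag{3}$$

The sets $F_j$ are disjoint, so a common element of $e$ and $e'$ has the same position $l$ in both. Thus $x_l=x'_l$. If $l\ge1$, subtracting the two equations for $j=l$ gives $2x''_0=x_0+x'_0$, and so $x_0=x'_0$ by (2). Hence $x_0=x'_0$ for every value of $l$. Adding the equations in (3) now gives $2x''_j=x_j+x'_j$, so $x_j=x'_j$ for all $j$. □

LEMMA 2. *Give every arc of Construction A the same bandwidth $d\ge1$. The sources $r_i$, $i\in I$, can be served if and only if $|I\cap e|\le d$ for all $e\in\mathcal E$.*

PROOF. Let $i\in e$. By Lemma 1, the only path from $r_i$ to $t(e)$ passes through $u(e)$. Hence the arc $u(e)t(e)$ is covered at least $|I\cap e|$ times.

Conversely, the arcs leaving $r_i$, together with the arcs $u(e)t(e)$ with $i\in e$, contain a Steiner tree rooted at $r_i$. The pair $(u(e),t(e))$ determines $e$. So these trees cover $u(e)t(e)$ at most $|I\cap e|$ times, and they cover each arc leaving a source at most once. □

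THEOREM 1. *Fix $c\ge1$ and $0<\varepsilon<1/(2c)$. Consider acyclic digraphs with no path of more than two arcs, whose sources are distinct outsiders.*

(1) *There are arbitrarily large instances with $k\ge n^{1/c-o(1)}$ in which all $k$ sources can be served with uniform bandwidth $c+1$, but at most $c$ can be served with uniform bandwidth $c$.*

(2) *It is NP-hard to distinguish instances in which at least $n^{1/c-\varepsilon}$ sources have arc-disjoint Steiner trees from instances in which at most $n^\varepsilon$ sources can be served with uniform bandwidth $c$.*

PROOF. For the first assertion, let $\mathcal E$ consist of all $(c+1)$-subsets and apply Lemma 2.

For the second we use the theorem of Håstad as derandomized by Zuckerman [20]. It states that, for every $0<\delta<1/2$, it is NP-hard to distinguish $k$-vertex graphs with independence number at least $k^{1-\delta}$ from those with independence number at most $k^\delta$.

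Given such a graph, let $\mathcal E$ be its family of $(c+1)$-cliques, as in [8]. Apply Construction A, adding members until $n=\lceil k^{c+\delta}\rceil$. This is possible for large $k$ and takes polynomial time.

An independent set meets every clique at most once. In the first case, therefore, at least $k^{1-\delta}$ sources can be served with bandwidth 1.

A set of sources that can be served with bandwidth $c$ contains no $(c+1)$-clique. The Ramsey number satisfies $R(c+1,j+1)\le\binom{j+c}{c}\le(j+1)^c$. In the second case, therefore, such a set has at most $(k^\delta+1)^c$ elements.

For sufficiently small $\delta$ and large $k$ we have $k^{1-\delta}\ge n^{1/c-\varepsilon}$ and $(k^\delta+1)^c\le n^\varepsilon$. □

As $\varepsilon$ can be arbitrarily small, no polynomial algorithm has ratio $O(n^\gamma)$ with $\gamma<1/c$, unless P = NP. This holds even if the algorithm is compared only with the optimum for bandwidth 1.

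THEOREM 2. *For $s\ge2$, $\alpha(s)\ge(s^2+4s)/16$.*

PROOF. In Construction B, each member can be reached from all the sources simultaneously by paths respecting the bandwidths. For $t_0$, use the direct arcs. For $t(r,J)$, the $h$ sources at $r$ pass through $t_0$ and distinct vertices of $J$, and the other sources use direct arcs. Hence (1) holds.

No arc enters $P$, so a Steiner tree rooted at $r$ can reach $t(r,J)$ only through $J$. It therefore meets every $h$-subset of $Q$, and so it contains at least $g-h+1$ of the $g$ arcs leaving $t_0$. These arcs have bandwidth 1, and one of them is covered at least

$$\frac{|P|\,h(g-h+1)}{g}\ge\frac{|P|(g+2)}4\ge\frac{s^2+4s}{16}$$

times. □

## 4. Optimality of Construction B.

Suppose that (1) holds. Put $W=V\backslash D$. By adding isolated vertices we may assume $|W|=s\ge1$. For $K\subseteq W$, let $b_K$ agree with $b$ on arcs with both ends in $D\cup K$ and vanish elsewhere. Applying (1) to $S\cup(W\backslash K)$ gives

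$$b_K(\Delta^-(S))\ge\kappa((D\cup K)\backslash S)-b(\Delta^-(W\backslash K)) \tag{4}$$

for every $S\subseteq D\cup K$ that meets $D$.

We use Edmonds' theorem [12] in the following form. If a digraph has integer capacities, and at least $h$ units enter every nonempty vertex set avoiding $r$, then it has $h$ spanning $r$-arborescences within those capacities.

LEMMA 3. *Any $h$ of the sources can be joined, in some order, to any list of $h$ members, repetitions allowed, by paths covering each arc $a$ at most $b(a)$ times.*

PROOF. By the integral max-flow min-cut theorem, it suffices that $b(\Delta^-(S))$ is at least the number of listed members in $S$ minus the number of chosen sources in $S$. This follows from (1) if $S$ meets $D$, and it is trivial otherwise. □

LEMMA 4. *The sources lying in $D$ can be served with bandwidths $(6s+1)b$.*

PROOF. Let $h=\kappa(D)>0$ and start with $K=W$. While some nonempty $S\subseteq K$ has $b_K(\Delta^-(S))<h/(3s)$, delete $S$ from $K$. There are at most $s$ deletions, so at the end $b(\Delta^-(W\backslash K))\le h/3$.

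Give the digraph induced by $D\cup K$ the capacities $6s\,b_K$. Add a root $r^*$ and, for each $v\in D$, an arc $r^*v$ of capacity $3\kappa(v)$. At least $2h$ units enter each nonempty $S\subseteq K$. The same holds if $S$ meets $D$, since (4) gives $b_K(\Delta^-(S))+\kappa(S\cap D)\ge2h/3$.

We obtain $2h$ arborescences which use the arcs leaving $r^*$ at most $3h$ times in total. At least $h$ of them contain exactly one such arc. Deleting $r^*$ from these leaves $h$ Steiner trees rooted at members. Join the sources to their roots by Lemma 3. □

It remains to serve the sources at $P=\{r\in W:\kappa(r)>0\}$. From now on $s$ is large and $q=\lfloor s^{1/5}\rfloor$. All implied constants are absolute.

Form $H$ from $G$ by deleting the arcs with heads in $D$, identifying $D$ to a single vertex $o$, and merging parallel arcs while adding their bandwidths. Then $H$ has at most $s^2$ arcs, and $b(\Delta^-(S))$ is unchanged for $S\subseteq W$.

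Let $r\in P$ and $h=\kappa(r)$. A *plan* for $r$ is a triple $(K,I,y)$. Here $r\in K\subseteq W$, $I\subseteq K\backslash r$, and $y$ is a nonnegative integer function on the arcs of $H$, supported on arcs with both ends in $K\cup\{o\}$. We require

(a) $y(\Delta^-(S))\ge h$ for every nonempty $S\subseteq K\backslash r$;

(b) $b(\Delta^-(W\backslash K))\le(1-1/q)h+\kappa(I)$;

(c) $|I|\le4q^3$ and $y\le qs\,b$.

The set $I$ allows the trees from $r$ to use bandwidth that (1) provides for other sources. If $a\in A$ was merged into the arc $f$ of $H$, put $\hat y(a)=y(f)b(a)/b(f)$. Put $\hat y(a)=0$ for the deleted arcs.

LEMMA 5. *Given a plan for $r$, the sources at $r$ can be served with bandwidths $\hat y+(4q^3+q+1)b$.*

PROOF. Let $v\in I$. By (a), there are $h$ paths from $D\cup\{r\}$ to $v$ within the capacities $\lceil\hat y\rceil$. For each of these paths that starts at a member $t$, introduce an auxiliary arc $rt$ of capacity 1. By Lemma 3, the auxiliary arcs introduced for $v$ can be realized by paths of $G$ within the bandwidths $b$. Do this for every $v\in I$.

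Now consider the vertex set $D\cup K$ with capacities $\lceil\hat y\rceil+q\,b_K$ and all the auxiliary arcs. We check that at least $h$ units enter any nonempty set $S$ avoiding $r$.

- If $S$ contains some $v\in I$, the $h$ paths to $v$, extended by their auxiliary arcs, all enter $S$.
- If $S\subseteq K$, apply (a).
- Otherwise $S$ meets $D$ and avoids $I\cup\{r\}$. Then (4) and (b) give $b_K(\Delta^-(S))\ge h/q$.

Edmonds' theorem yields $h$ arborescences. Replace each auxiliary arc by its path, and take a Steiner tree in each resulting subgraph. An arc $a$ is covered at most $\hat y(a)+1+qb(a)+|I|b(a)$ times, and $b(a)\ge1$. □

Next we find plans of small weight. Let $w\ge0$ be a weight function on the arcs of $H$ with $wb=\sum_f w(f)b(f)=1$. Fix $r\in P$ and $h=\kappa(r)$. Call an arc $f$ *light* if $w(f)<1/(qh)$, *heavy* if $w(f)>q/h$, and *medium* otherwise. Let $M_r$ be the set of medium arcs, and put

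$$C_r=\{v\in P:\kappa(v)\ge h/q^2\},\qquad g_r=s-|C_r|,\qquad\beta=\left\lfloor\frac{4s(q-4)}{g_r+s/q}\right\rfloor.$$

The last quotient lies between $2(q-4)$ and $4q^2$. Hence

$$\beta\le4q^2,\qquad qs/\beta\le g_r/4+O(s/q). \tag{5}$$

The algorithm below uses random thresholds, an idea taken from the linear threshold model [14]. It replaces each arc $f$ of $H$ by $qs\,b(f)$ parallel *strands*, each of weight $w(f)$. A strand is *open at* $v$ if it goes from the current set $K\cup\{o\}$ to $v\in W\backslash K$. All ties are broken by fixed orders of the vertices and strands.

**Algorithm C**

*Step 0.* Set $K=\{r\}$ and $I=\emptyset$. For each $v\in W$, set $\ell(v)=0$ and choose $\theta(v)\in\{1,\ldots,\beta\}$ uniformly and independently. All strands are unmarked.

*Step 1.* If at least $h$ light strands are open at some $v$, buy $h$ of them, add $v$ to $K$, and repeat Step 1.

*Step 2.* If $|I|<4q^3$ and at least $h$ medium strands are open at some $v\in C_r$, buy $h$ of them, add $v$ to both $K$ and $I$, and go to Step 1.

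*Step 3.* If no vertex has $h$ open unmarked medium strands, go to Step 4. Otherwise make a *trial* at such a vertex $v$: mark $h$ of these strands and increase $\ell(v)$ by 1. If now $\ell(v)=\theta(v)$, the trial *succeeds*, and we buy the strands just marked and add $v$ to $K$. In either case go to Step 1.

*Step 4.* Let $y(f)$ be the number of bought strands of $f$. Output $(K,I,y)$.

LEMMA 6. *Some outcome of Algorithm C is a plan with*

$$wy\le\frac{g_r}4\sum_{f\in M_r}w(f)b(f)+O(s/q).$$

PROOF. Condition (c) always holds. So does (a), because the $h$ strands bought for the first vertex of $S$ to join $K$ all enter $S$.

We next show that (b) holds with probability at least $1-4/q$. The heavy arcs have total bandwidth at most $h/q$. At termination, a vertex $v\in W\backslash K$ has fewer than $h$ open light strands and fewer than $(\ell(v)+1)h$ open medium strands. Therefore

$$b(\Delta^-(W\backslash K))\le\frac{3h}q+\frac h{qs}\sum_{v\in W\backslash K}\ell(v). \tag{6}$$

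For each $v\in W$ define a variable $Z_v$, initially 1. At the $j$th trial at $v$, for $j<\beta$, it becomes 0 on success and $\beta/(\beta-j)$ on failure. Nothing else changes it. Given the history, that trial succeeds with probability $1/(\beta-j+1)$. Thus $Z_v$ is a martingale with values in $[0,\beta]$.

A step changes at most one of these variables, so $Z_uZ_v$ is also a martingale for $u\ne v$. The number of steps is bounded. At termination, therefore, the variables are uncorrelated, with mean 1 and variance at most $\beta$. By Chebyshev's inequality,

$$\sum_{v\in W\backslash C_r}Z_v\le g_r+s/q \tag{7}$$

fails with probability at most $\beta q^2/s\le4/q$. We show that (7) implies (b).

*Case* 1: $|I|=4q^3$. Then $\kappa(I)\ge4qh\ge\beta h/q$. Since $\ell(v)<\beta$ outside $K$, (6) implies (b).

*Case* 2: $|I|<4q^3$. Step 2 does not apply at termination, so $\ell(v)=0$ for $v\in C_r\backslash K$. Every $v\in W\backslash K$ satisfies

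$$\ell(v)\le\frac{\beta^2}{4(\beta-\ell(v))}=\frac{\beta Z_v}4.$$

By (7), the sum in (6) is at most $\beta(g_r+s/q)/4\le s(q-4)$. This gives (b).

Finally we estimate the weight. Step 1 buys total weight at most $s/q$, and Step 2 buys at most $4q^4\le4s/q$.

For Step 3, fix all thresholds except $\theta(v)$, and consider the run with $\theta(v)=\infty$. Its trials at $v$ mark disjoint sets of strands. The actual run agrees with it until a trial at $v$ succeeds. Hence a given strand with head $v$ is bought in Step 3 for at most one value of $\theta(v)$. The expected weight bought in Step 3 is therefore at most

$$\frac{qs}{\beta}\sum_{f\in M_r}w(f)b(f).$$

Some outcome satisfying (7) buys at most $(1-4/q)^{-1}$ times this amount in Step 3. The lemma follows from (5) and $wb=1$. □

THEOREM 3. *$\alpha(s)\le s^2/16+O(s^{9/5})$.*

PROOF. If $H$ has no arcs, then $(\{r\},\emptyset,0)$ is a plan for each $r\in P$, and Lemmas 4 and 5 suffice. Otherwise fix $w\ge0$ with $wb=1$, and take the plans $(K_r,I_r,y_r)$ of Lemma 6.

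For an arc $f$ let $J_f=\{r\in P:f\in M_r\}$. The values $\kappa(r)$, $r\in J_f$, lie between $1/(qw(f))$ and $q/w(f)$. Hence $J_f\subseteq C_r$ for every $r\in J_f$, and

$$\sum_{r\in J_f}\frac{g_r}4\le\frac{|J_f|(s-|J_f|)}4\le\frac{s^2}{16}.$$

It follows that $\sum_r wy_r\le\Lambda$, where $\Lambda=s^2/16+O(s^2/q)$ does not depend on $w$.

There are finitely many plans. By the minimax theorem, there is a random choice of one plan for each $r\in P$ such that $\sum_r\mathbb E\,y_r(f)\le\Lambda b(f)$ for every arc $f$ of $H$. This depends only on the marginal distributions, so we may choose the plans independently.

For each $f$, the sum $\sum_r y_r(f)/b(f)$ has at most $s$ terms, each in $[0,qs]$. By Hoeffding's inequality it exceeds $\Lambda+s^2/q$ with probability at most $\exp(-2s/q^4)\le\exp(-2q)$. For large $s$ we have $s^2\exp(-2q)<1$. Hence some choice of plans satisfies $\sum_r\hat y_r\le(\Lambda+s^2/q)b$.

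By Lemmas 4 and 5, all the sources can be served after $b$ is multiplied by

$$\Lambda+s^2/q+s(4q^3+q+1)+6s+1=s^2/16+O(s^{9/5}).\qquad\square$$

REMARK 1. Quadratic growth requires repeated sources outside the group. If each outsider carries at most one source, Lemma 4 and arbitrary trees for the remaining sources give the factor $7s+1$.

REMARK 2. If all the sources are at one vertex, we may add that vertex to $D$ and obtain the factor $6s+1$ from Lemma 4. Thus the reduction to a common root used in [6] does not preserve the bandwidth factor. The reason is that enlarging the arcs $rr_i$ lets one tree start from several sources.

## 5. Discussions.

The exponent in Theorem 1 is attained by combining two known tools, the exponential prices of Awerbuch, Azar and Plotkin [2] and the algorithm of Charikar et al. [7]. For fixed $\varepsilon>0$, the latter finds in polynomial time a Steiner tree whose weight is within $O(n^\varepsilon)$ of the minimum. We give the argument for completeness.

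THEOREM 4. *For fixed $c$ and $\varepsilon>0$, if every bandwidth is at least $c$, then the largest number of sources that can be served is approximable within $O(n^{1/c+\varepsilon})$ in polynomial time.*

PROOF. Let $x(a)$ count the accepted trees containing $a$, and give $a$ the price

$$\pi(a)=\frac{n^{x(a)/b(a)}-1}{n-1}.$$

Process the sources in turn, discarding those that cannot reach all of $D$. For each, run [7] with the prices rounded up to rationals within a factor 2, and accept the tree if its rounded price is less than 1. A saturated arc has price 1, so the bandwidths are respected. Prices never decrease. Hence at the end, every tree of a rejected source has price at least $1/\rho$, where $\rho=O(n^\varepsilon)$.

The function $d(n^{1/d}-1)$ decreases in $d$. Accepting a tree $T$ therefore increases $\pi b=\sum_a\pi(a)b(a)$ by at most

$$cn^{1/c}\sum_{a\in T}\left(\pi(a)+\frac1{n-1}\right)\le2cn^{1/c}.$$

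If $h$ sources are accepted, then finally $\pi b\le2cn^{1/c}h$. The trees of an optimal solution have total price at most $\pi b$, so at most $\rho\,\pi b$ of them belong to rejected sources. The optimum is thus at most $(1+2c\rho n^{1/c})h$. □

Both constructions place the sources outside the group, and we do not know whether Theorem 1 remains true when every source is a member. Construction B also has exponentially many members in terms of $s$. We leave open whether a quadratic factor can be necessary when the size of the group is polynomial in $s$.

## References

[1] N. Alon, A. Moitra and B. Sudakov, Nearly complete graphs decomposable into large induced matchings and their applications, *J. Eur. Math. Soc.*, **15** (2013), 1575–1596.

[2] B. Awerbuch, Y. Azar and S. Plotkin, Throughput-competitive on-line routing, *Proc. FOCS*, pp. 32–40, 1993.

[3] E. Balas, A sharp bound on the ratio between optimal integer and fractional covers, *Math. Oper. Res.*, **9** (1984), 1–5.

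[4] Z. Bar-Yossef, Y. Birk, T.S. Jayram and T. Kol, Index coding with side information, *IEEE Trans. Inform. Theory*, **57** (2011), 1479–1494.

[5] F.A. Behrend, On sets of integers which contain no three terms in arithmetical progression, *Proc. Nat. Acad. Sci. USA*, **32** (1946), 331–332.

[6] M. Cai, X. Deng and L. Wang, Minimum $k$ arborescences with bandwidth constraints, *Algorithmica*, **38** (2004), 529–537.

[7] M. Charikar, C. Chekuri, T. Cheung, Z. Dai, A. Goel, S. Guha and M. Li, Approximation algorithms for directed Steiner problems, *J. Algorithms*, **33** (1999), 73–91.

[8] C. Chekuri and S. Khanna, On multidimensional packing problems, *SIAM J. Comput.*, **33** (2004), 837–851.

[9] C. Chekuri, S. Khanna and F.B. Shepherd, An $O(\sqrt n)$ approximation and integrality gap for disjoint paths and unsplittable flow, *Theory Comput.*, **2** (2006), 137–146.

[10] J. Cheriyan and M.R. Salavatipour, Hardness and approximation results for packing Steiner trees, *Algorithmica*, **45** (2006), 21–43.

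[11] J. Chuzhoy, V. Guruswami, S. Khanna and K. Talwar, Hardness of routing with congestion in directed graphs, *Proc. STOC*, pp. 165–178, 2007.

[12] J. Edmonds, Edge-disjoint branchings, in: *Combinatorial Algorithms* (R. Rustin, ed.), 1973, pp. 91–96.

[13] V. Guruswami, S. Khanna, R. Rajaraman, B. Shepherd and M. Yannakakis, Near-optimal hardness results and approximation algorithms for edge-disjoint paths and related problems, *J. Comput. System Sci.*, **67** (2003), 473–496.

[14] D. Kempe, J. Kleinberg and É. Tardos, Maximizing the spread of influence through a social network, *Proc. KDD*, pp. 137–146, 2003.

[15] B. Laekhanukit, Parameters of two-prover-one-round game and the hardness of connectivity problems, *Proc. SODA*, 2014.

[16] S. Li and B. Laekhanukit, Polynomial integrality gap of flow LP for directed Steiner tree, *Proc. SODA*, 2022; arXiv:2110.13350.

[17] B. Ma and L. Wang, On the inapproximability of disjoint paths and minimum Steiner forest with bandwidth constraints, *J. Comput. System Sci.*, **60** (2000), 1–12.

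[18] C.K. Ngai and R.W. Yeung, Network coding gain of combination networks, *Proc. IEEE Information Theory Workshop*, pp. 283–287, 2004.

[19] I.Z. Ruzsa and E. Szemerédi, Triple systems with no six points carrying three triangles, *Colloq. Math. Soc. János Bolyai*, **18** (1978), 939–945.

[20] D. Zuckerman, Linear degree extractors and the inapproximability of Max Clique and Chromatic Number, *Theory Comput.*, **3** (2007), 103–128.
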